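# Iterative Algorithms with Bounded Privacy Loss Learn Θ(ε²) Bits per Epoch in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidden-state analyses show that the privacy loss of noisy stochastic gradient descent can stay bounded however long the algorithm runs, even for non-convex losses. They leave open how many iterations are needed, and how many can be useful. We answer both questions in the worst case for mini-batch algorithms whose state is $(\varepsilon,\delta)$-differentially private at every iteration, with no restriction on the update rule, the noise, or the memory. Our main result is a lower bound. We construct an estimation problem with an $m$-bit parameter that a central private mechanism solves, but on which every such algorithm needs $\Omega(m/\varepsilon^2)$ epochs. This holds for polynomially small $\delta$, even with secret, adaptively chosen batches containing a tenth of the data. The bound is tight: $O(m/\varepsilon^2)$ epochs suffice to simulate every $(\varepsilon/2,\delta)$-private mechanism with an $m$-bit output. The proof couples the algorithm to a chain of simple approximations of its likelihood, along which the privacy cost of each record telescopes.

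## I. Introduction

Differentially private models are usually trained by noisy stochastic gradient descent, most often with clipped gradients (DP-SGD) [1]. Under a composition analysis, each iteration spends part of the privacy budget, and training stops when the budget is gone. This accounting can be pessimistic in the *hidden state* setting, where a single iterate is released [2]. There, the privacy loss stays bounded for all time under smooth strongly convex losses [3], [4], and under smooth convex losses on a bounded domain [5]. Asoodeh and Diaz [6] removed convexity for projected DP-SGD, by a contraction argument that applies to general bounded mini-batch updates. Later non-convex bounds include [7], [8].

The promise behind this line of work is that further iterations, now free of charge, will let the algorithm learn more. The generality of [6] suggests testing that promise on all iterative processes whose privacy loss stays bounded. How long must such a process run to match a curator who holds the whole dataset, and when does running longer stop helping?

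Lower bounds are hard to prove here for the same reason that the privacy loss converges. A process that forgets can spend its budget again and again. Its trajectory may reveal every record although no single state does, so bounds on the information in a transcript say nothing. This paper develops an argument that applies to such processes and gives a tight answer.

### A. Our Contributions and Techniques

Given a dataset $x=(x_1,\dots,x_n)$, we consider processes
$$W_t=\psi_t(W_{t-1},B_t,x_{B_t},Z_t),\qquad t=1,\dots,T. \tag{1}$$
Here $W_0$ is independent of the data, $Z_t$ is fresh randomness, and $\psi_t$ is arbitrary. The batch $B_t$ has size at most $b$, and its law may depend on $W_{t-1}$. The process runs for $bT/n$ *epochs*. We call it *uniformly $(\varepsilon,\delta)$-DP* if each $W_t$, taken by itself, is $(\varepsilon,\delta)$-differentially private. Projected and regularized DP-SGD under sampling without replacement have the form (1) for every loss, and the convergent bound of [6] is a uniform guarantee in this sense.

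**Main Theorem (Informal).** *Let $\varepsilon\le1$, $b\le n/10$ and $0\le\delta\le(\varepsilon/nm)^7$. Suppose that $n\ge C\min\{m,\log(1/\delta)\}/\varepsilon$ for an absolute constant $C$. Some $(\varepsilon/2,\delta)$-DP mechanism with an $m$-bit output cannot be simulated by any uniformly $(\varepsilon,\delta)$-DP process in fewer than $\Omega(m/\varepsilon^2)$ epochs. Conversely, $O(m/\varepsilon^2)$ epochs suffice for every such mechanism.*

Thus, with the data and the privacy level fixed, more epochs give strictly more power, at a worst-case rate of $\Theta(\varepsilon^2)$ bits per epoch regardless of $n$. Corollary 1 locates the point where the gain ends, allowing a constant factor in the privacy parameters. For pure DP it is $\Theta(n/\varepsilon)$ epochs, that is, $\Theta(n^2/\varepsilon)$ record accesses. For a wide range of $\delta>0$ it is $\delta^{-\Theta(1)}$ epochs.

In our hard problem, a computation must combine $\Omega(n)$ records before it says anything about the parameter. We track $\Theta(n)$ approximations of the likelihood of $W_t$, called *shadows*, where the $k$-th shadow is assembled from pieces that read at most $k$ records. Running the algorithm makes the shadows more complex. To restore them, we visit the records in turn and let each shadow pass its dependence on the current record to the next shadow. The product of the shadows telescopes, so each visit costs $\varepsilon^2$ in total, rather than $\varepsilon^2$ per shadow. This gains a factor of order $n$ over charging every record access separately.

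### B. Comparison with Previous Work

The works [2]–[8] bound the privacy loss of given algorithms, and Annamalai [9] constructs non-convex losses for which hiding the state does not help. Our lower bound instead concerns what any algorithm of the form (1) can learn. From [6] we take the general iterative process, and the plan of comparing it with an auxiliary process through a data processing inequality with an additive term.

The closest lower bounds come from pan-privacy [10], which asks the memory of a streaming algorithm to be private. Amin, Joseph and Mao [11] separate it from central privacy, and Cheu and Ullman [12] prove exponential separations. Both treat a single pass, in which the next record has not yet influenced the state. Epasto, Lyu and Manurangsi [13] bound the memory of private streaming algorithms, whereas we allow unlimited memory. To our knowledge, Theorem 1 is the first lower bound on the number of passes of a pan-private algorithm that goes beyond one pass. It contrasts with the shuffle model, where two rounds simulate any central mechanism given an honest majority [14].

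Our exchange between shadows is an explicit form of the compression arguments behind Shearer-type entropy inequalities [15]. Our simple functions are relatives of cylinder intersections [16], and Lemma 2 uses a crude max-information bound in the spirit of [17].

The upper bound is included to show tightness, and it combines known ideas. Its masked truth table is a variant of Potechin's amortized branching program [18], from catalytic computation [19]; see [20] for catalytic streaming. Computing on an almost uniform memory goes back at least to [21]. Revealing a sample through a sequence of noisy observations is stochastic localization [22].

### C. Notation

Logarithms are natural and $[n]=\{1,\dots,n\}$. Records lie in a finite alphabet $\mathcal U$, and state spaces are standard Borel. We write $\mathsf K\mu$ for the image of a measure $\mu$ under a kernel $\mathsf K$. For $f:\mathcal U^n\to\mathbb R$ and $S\subseteq[n]$, the function $\mathrm{Av}_Sf$ is the average of $f$ over uniformly distributed $x_S$, and $\mathrm{Av}_i=\mathrm{Av}_{\{i\}}$.

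## II. Preliminaries

### A. Differential Privacy

The hockey-stick divergence is $\mathsf E_\varepsilon(\mu\|\nu)=\sup_A[\mu(A)-e^\varepsilon\nu(A)]$. A mechanism $\mathsf M$ is $(\varepsilon,\delta)$-DP if $\mathsf E_\varepsilon(\mathsf M(x)\|\mathsf M(x'))\le\delta$ whenever $x$ and $x'$ differ in one record.

We also use $\phi(u,v)=u\log(u/v)-u+v\ge0$. Integrating $\phi$ over the densities of two finite measures gives their generalized relative entropy, which satisfies the data processing inequality. The value $\phi(u,v)$ decreases when either argument moves toward the other. Moreover,
$$\phi(u,v)\ge ug-v(e^g-1)\qquad\text{for all }g\in\mathbb R. \tag{2}$$

### B. Rademacher Complexity

For a class $\mathcal F$ of real functions and independent uniform signs $\eta_l$, let
$$\mathfrak R(\mathcal F)=\sup_{r\ge1}\ \sup_{z_1,\dots,z_r}\ r^{-1/2}\,\mathbb E\sup_{f\in\mathcal F}\sum_{l\le r}\eta_lf(z_l).$$
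We need three standard facts [23, Ch. 26].

- Taking the convex hull does not change $\mathfrak R$.
- Composing with a fixed 1-Lipschitz scalar map does not increase it.
- For i.i.d. $z_l$, we have $\mathbb E\sup_f\big[\frac1r\sum_lf(z_l)-\mathbb Ef(z_1)\big]\le2\mathfrak R(\mathcal F)/\sqrt r$.

We also use a consequence of Maurer's vector contraction inequality [24]. If $\Gamma$ is a $c$-Lipschitz function of three variables in the Euclidean norm, then the class $\{\Gamma(f_1,f_2,f_3):f_1,f_2,f_3\in\mathcal F\}$ has complexity at most $3\sqrt2\,c\,\mathfrak R(\mathcal F)$.

## III. Main Results

Let $\mu_t^x$ be the law of $W_t$ in (1). The update kernel has the form
$$\mathsf K^x=\sum_{|B|\le b}\mathsf K_B^{x_B}, \tag{3}$$
where each $\mathsf K_B^{x_B}$ is a sub-Markov kernel that depends on the data only through $x_B$. A composition of $\tau$ such kernels has the same form with $|B|\le\tau b$. The output of the process is a function of $W_T$. All proofs are in the Appendix.

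For the lower bound, fix $\varepsilon\in(0,1]$, $n\ge20$ and $m\ge8$, and set
$$j=\lfloor n/10\rfloor,\quad N=\lfloor m/\varepsilon^2\rfloor,\quad \delta_*=\Big(\frac{\varepsilon}{nm}\Big)^7,\quad \Lambda=\delta_*^{-4nN},\quad \beta=6nN\delta_*.$$
Substitution gives
$$\Lambda\ge2^{4nm},\qquad \beta\le\beta\log\Lambda\le\varepsilon^2/100. \tag{4}$$
Let $\mathrm{cl}(v)$ be the point of $[1/\Lambda,\Lambda]$ nearest to $v$.

### A. The Hard Problem

We first describe the functions that the problem has to fool. On $[0,\Lambda]^3$, define the gate
$$\Gamma(a_1,a_2,a_3)=\mathrm{cl}\big(a_1a_2/\max\{a_3,\Lambda^{-3}\}\big).$$

**Definition 1.** For $k,d\ge0$, the class $\mathcal F(k,d)$ of functions $\mathcal U^n\to[0,\Lambda]$ is the convex hull of:

- the constants in $[0,\Lambda]$;
- if $k\ge1$, the *queries* $x\mapsto f_{x_i}(x)$, where $i\in[n]$ and $f_u\in\mathcal F(k-1,d)$ for each $u\in\mathcal U$;
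- if $d\ge1$, the *gates* $\Gamma(f_1,f_2,f_3)$, where $f_1,f_2,f_3\in\mathcal F(k,d-1)$.

Such a function is computed by a tree with at most $k$ queries and $d$ gates on each path. It may depend on all $n$ records. By induction, $\mathcal F(k,d)$ increases with $k$ and $d$, contains every $[0,\Lambda]$-valued function of $k$ records, and is closed under fixing a record. It is therefore closed under $\mathrm{Av}_i$.

**Lemma 1.** *There are a power of two $q$ with $\log q=O(n\log\Lambda)$, an index set $\Omega$ of size $q^{2j+1}$, and distributions $(P_\omega)_{\omega\in\Omega}$ on an alphabet of size $q$, with the following properties.*

*(a) The supports of any two of them share at most $n/2$ points.*

*(b) If $\omega$ is uniform and $X\sim P_\omega^{\otimes n}$, then for all $f\in\mathcal F(2j,2n+1)$ and $S\subseteq[n]$,*
$$\mathbb E\,\big|\,\mathbb E[f(X)\mid\omega,X_{S^c}]-\mathrm{Av}_Sf(X)\big|\le\Lambda^{-4}. \tag{5}$$

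From now on $(\omega,X)$ has this law, denoted by $P$. The *hard problem* is to recover from $X$ the first $m$ bits $\theta(\omega)$ of $\omega$. Each record has length polynomial in $n$, $m$ and $1/\varepsilon$. The problem is easy for a central curator.

**Proposition 1.** *Let $\varepsilon_0\in(0,1]$. If $n\ge8m/\varepsilon_0$, an $(\varepsilon_0,0)$-DP mechanism solves the hard problem with probability at least $0.99$. If $n\ge40/\varepsilon_0$, so does an $(\varepsilon_0,e^{-\varepsilon_0(n/8-1)})$-DP mechanism.*

### B. The Lower Bound

Consider a uniformly $(\varepsilon,\delta_*)$-DP process with $b\le n/10$. Group its iterations into *rounds* of $\tau=\lfloor j/b\rfloor$ iterations, the last round possibly shorter. The kernel of a round has the form (3) with $|B|\le j$. In this subsection and its proofs, $t$ counts rounds, and only rounds $t\le N$ are considered.

Let $Q_t$ be the law of the state when each round is run on a fresh uniform dataset. By induction, $\mu_t^x\ll Q_t$ for all $x$. Define
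$$\hat L_t(w,x)=\frac{d\mu_t^x}{dQ_t}(w),\qquad L_t=\mathrm{cl}(\hat L_t).$$
We write $\langle\cdot\rangle_t$ for expectation when $(\omega,X)\sim P$ and, independently, $w\sim Q_t$. The next lemma shows that clamping the likelihood loses little.

**Lemma 2.** *We have $\langle|\hat L_t-L_t|\rangle_t\le\beta$.*

A *shadow of type $(k,d)$* is a measurable function $G(w,x)$ with values in $[1/\Lambda,\Lambda]$ such that $G(w,\cdot)\in\mathcal F(k,d)$ for every $w$. Its error at round $t$ is
$$\mathsf D_t(G)=\langle\phi(L_t,G)\rangle_t.$$
A shadow can follow the process for one round at almost no cost, provided that it may become more complex.

**Proposition 2.** *For every shadow $G$ of type $(j,n)$, there is a shadow $G'$ of type $(2j,n+1)$ with $\mathsf D_{t+1}(G')\le\mathsf D_t(G)+\varepsilon^2/50$.*

The central step is that privacy lets us undo this growth, for many shadows at the price of one.

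**Proposition 3.** *For all shadows $G_0,\dots,G_j$ of type $(2j,n+1)$, there are shadows $G'_0,\dots,G'_j$ of type $(j,n)$ with*
$$\sum_{k=0}^j\mathsf D_t(G_k')\le\sum_{k=0}^j\mathsf D_t(G_k)+n\varepsilon^2 .$$

Together, the two propositions show that the average error grows by $O(\varepsilon^2)$ per round. By (5), a shadow carries almost no information about $\omega$. Its error must therefore be of order $m$ once the process has learned $\theta(\omega)$.

**Theorem 1.** *Let $\varepsilon\in(0,1]$, $n\ge20$, $m\ge8$, $b\le n/10$ and $0\le\delta\le(\varepsilon/nm)^7$. Every uniformly $(\varepsilon,\delta)$-DP process that solves the hard problem with probability at least $1/2$ satisfies*
$$\frac{bT}{n}\ge\frac{m}{1000\,\varepsilon^2}.$$

Hiding the state is what makes these epochs productive. If the whole trajectory must be purely private, no number of iterations helps.

**Proposition 4.** *Consider a process with finite state spaces and $b\le n/10$ whose trajectory $(W_0,B_1,W_1,\dots,B_T,W_T)$ is $(\varepsilon,0)$-DP. For every $T$, it solves the hard problem with probability at most $2^{3-m}$.*

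### C. The Matching Upper Bound

A process *simulates $\mathsf M$ within $\zeta$* if, on every dataset $x$, its output is within $\zeta$ of $\mathsf M(x)$ in total variation.

**Theorem 2.** *Let $\mathsf M$ be $(\varepsilon_0,\delta)$-DP with values in $\{0,1\}^m$, and let $\gamma,\zeta\in(0,1]$. Some uniformly $(\varepsilon_0+\gamma,\delta)$-DP process with $b=1$ simulates $\mathsf M$ within $\zeta$ in $2\lceil72(m+\log(1/\zeta))/\gamma^2\rceil$ epochs.*

Larger batches are obtained by merging iterations. Taking $\varepsilon_0=\gamma=\varepsilon/2$ in Proposition 1 and Theorem 2, and comparing with Theorem 1, gives the Main Theorem.

Finally, we remove the output length. Let $E^*(n,\varepsilon,\delta)$ be the least number of epochs in which every $(\varepsilon,\delta)$-DP mechanism on $n$ records, with any finite alphabet and range, can be simulated within $1/4$ by a uniformly $(3\varepsilon,2\delta)$-DP process with $b=1$.

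**Corollary 1.** *Let $64/n\le\varepsilon\le1/3$. Then $E^*(n,\varepsilon,0)=\Theta(n/\varepsilon)$. If $e^{-\varepsilon(n/8-1)}\le\delta\le(\varepsilon/n)^{14}$, then*
$$\lfloor\delta^{-1/14}\rfloor/1000\le E^*(n,\varepsilon,\delta)\le\lceil1/\delta\rceil .$$

## IV. Discussion

Theorem 1 shows that long runs are sometimes unavoidable for algorithms with bounded privacy loss. No choice of loss, clipping rule, noise, or accounting method gets around it. It does assume that the private state is the algorithm's entire memory. Methods that keep a secret state, such as output perturbation, are outside its scope.

Some restriction on $\delta$ is necessary, by the upper bound $\lceil1/\delta\rceil$ in Corollary 1. We have not optimized the exponent $7$.

The hard problem is obtained by the probabilistic method, and the process in Theorem 2 uses exponential memory. The main question left open is whether the lower bound holds for an explicit problem. For example, does learning a $d$-bit parity from $O(d)$ records, with constant $\varepsilon$, require $\Omega(d)$ epochs?

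## Appendix: Proofs of the Main Results

**Proof of Lemma 1.** We first bound $\mathfrak R(k,d)=\mathfrak R(\mathcal F(k,d))$. The generators in Definition 1 form at most $n+2$ families, each containing the constant $1$. Subtracting this common function makes every supremum non-negative, so the complexity of the union is at most the sum of the complexities.

The constants contribute at most $\Lambda$. For queries to record $i$, split the sample according to the value of that record. The Cauchy–Schwarz inequality then gives the bound $\sqrt q\,\mathfrak R(k-1,d)$. The gate is $2\Lambda^8$-Lipschitz. Hence, omitting terms with a negative index,
$$\mathfrak R(k,d)\le\Lambda+n\sqrt q\,\mathfrak R(k-1,d)+9\Lambda^8\,\mathfrak R(k,d-1).$$
By induction, $\mathfrak R(k,d)\le3\Lambda(3n\sqrt q)^k(27\Lambda^8)^d$. For $\mathcal F=\mathcal F(2j,2n+1)$, this gives $\mathfrak R(\mathcal F)\le\Lambda^{21n}q^j$.

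Let $s=\lceil\Lambda^{12}\rceil$, and let $q$ be the power of two in $[\Lambda^{60n},2\Lambda^{60n})$. For each $\omega$, independently draw a uniform list $a_\omega\in\mathcal U^s$. Let $P_\omega$ be the law of a uniformly chosen entry of $a_\omega$.

For (b), fix $S$. Given a list $a$, let $X$ consist of its entries at $n$ independent uniform positions, and put
$$\Psi_f(a)=\mathbb E_{X_{S^c}}\big|\mathbb E_{X_S}f(X)-\mathrm{Av}_Sf(X)\big|.$$
The left side of (5) equals $|\Omega|^{-1}\sum_\omega\Psi_f(a_\omega)$.

To bound $\mathbb E_a\Psi_f(a)$, write the square of the inner difference using two independent copies of the positions in $S$. At most $2n$ positions are involved. When they are distinct, the entries are independent and uniform, so the product has mean zero. They fail to be distinct with probability at most $2n^2/s$. Thus $\mathbb E_a\Psi_f(a)\le2n\Lambda/\sqrt s$.

Next, $\mathfrak R(\{\Psi_f:f\in\mathcal F\})\le2\mathfrak R(\mathcal F)$. To see this, move the outer average over positions outside the supremum and remove the absolute value by contraction. Then separate the two terms and move their averages outside as well. Symmetrization now yields
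$$\mathbb E\sup_{f\in\mathcal F}\frac1{|\Omega|}\sum_\omega\Psi_f(a_\omega)\le\frac{2n\Lambda}{\sqrt s}+\frac{4\Lambda^{21n}}{\sqrt q}\le2n\Lambda^{-5}+4\Lambda^{-9n}.$$
By Markov's inequality, a union bound over $S$, and (4), property (b) fails with probability less than $1/2$.

For (a), two given supports share $4j+3$ or more points with probability at most $(s^2/q)^{4j+3}$. Summing over at most $q^{4j+2}$ pairs gives $s^{8j+6}/q<1/2$. Since $4j+2\le n/2$, some choice of lists satisfies both properties. ∎

**Proof of Proposition 1.** Let $u_\omega(x)$ be the number of distinct records of $x$ in the support of $P_\omega$. It has sensitivity $1$. Applying (5) to the functions $\mathbf 1\{x_i=x_l\}$ shows that the records are distinct except with probability at most $n^2\Lambda^{-4}$. In that case the true index has score $n$, and every other index has score at most $n/2$.

For the first claim, run the exponential mechanism [25] on $\theta\in\{0,1\}^m$ with score $\max_{\omega:\theta(\omega)=\theta}u_\omega(x)$. On distinct records it errs with probability at most $2^me^{-\varepsilon_0n/4}\le(2/e^2)^m$.

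For the second claim we use a stability test [26]. Add Laplace noise of scale $1/\varepsilon_0$ to $\max_\omega u_\omega(x)$. Output the label of a maximizer if the result is at least $7n/8$, and a fixed label otherwise. On distinct records the error probability is at most $\frac12e^{-\varepsilon_0n/8}\le\frac12e^{-5}$.

By Lemma 1(a), on any dataset at most one index has score above $3n/4$. If the maximum exceeds $3n/4+1$ on one of two neighboring datasets, the maximizer is the same on both, and the outputs are $\varepsilon_0$-indistinguishable. Otherwise, on both datasets the test passes with probability at most $e^{-\varepsilon_0(n/8-1)}$. ∎

**Proof of Lemma 2.** We start with a consequence of privacy. Let $W$ be an $(\varepsilon,\delta_*)$-DP function of $X$, and let the sets $\mathcal E_{\omega,w}\subseteq\mathcal U^n$ satisfy $P_\omega^{\otimes n}(\mathcal E_{\omega,w})\le\delta_*^{n+1}$. We claim that
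$$\Pr[X\in\mathcal E_{\omega,W}]\le4n\delta_*. \tag{6}$$
Let $p_i=P_\omega^{\otimes n}(\mathcal E_{\omega,w}\mid x_1,\dots,x_i)$, evaluated at $(w,x)=(W,X)$. On the event in (6) we have $p_n=1$, so $p_i>p_{i-1}/\delta_*$ for some $i$. If $W$ were computed with $X_i$ replaced by a fresh sample from $P_\omega$, this inequality would have probability at most $\delta_*$, by Markov's inequality. By privacy, its true probability is at most $e^\varepsilon\delta_*+\delta_*\le4\delta_*$. This proves (6).

Let $J_t$ be the joint law of $\omega$, $X$ and the state after round $t$, and let $\Lambda_t=\delta_*^{-4nt}$. We show by induction that $J_t$ dominates a measure $J^\circ\le\Lambda_t\,P\otimes Q_t$ of mass at least $1-5nt\delta_*$. This is clear for $t=0$.

For the next round, let $\kappa_B(w,u)$ be the density of $\mathsf K_B^uQ_t$ with respect to $Q_{t+1}$. Its average over uniform $u\in\mathcal U^B$ is at most $1$. Put $\lambda=(2/\delta_*)^{n+1}$ and
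$$H_{B,w}=\{u:\kappa_B(w,u)>\lambda\},$$
a set of uniform measure at most $1/\lambda$.

Let $J_B$ be the image of $J^\circ$ under $\mathsf K_B^{x_B}$. Then $\sum_BJ_B\le J_{t+1}$, this sum has the same mass as $J^\circ$, and $J_B$ has density at most $\Lambda_t\kappa_B$ with respect to $P\otimes Q_{t+1}$. Delete from each $J_B$ the set $\{x_B\in H_{B,w}\}$. The sum of what remains has density at most $2^n\lambda\Lambda_t\le\Lambda_{t+1}$. We bound the deleted mass in two parts.

The first part is where $P_\omega^{\otimes B}(H_{B,w})\le2/\lambda$. Taking the union over such $B$ gives sets $\mathcal E_{\omega,w}$ of measure at most $2^{n+1}/\lambda=\delta_*^{n+1}$. By (6), this part has total mass at most $4n\delta_*$.

On the second part, $P_\omega^{\otimes B}(H_{B,w})$ exceeds the uniform measure of $H_{B,w}$ by more than $1/\lambda$. Fix $B$ and a disjoint set $B'\subseteq[n]$ of the same size. For any map $u\mapsto w(u)$, the function $\mathbf 1\{x_{B'}\in H_{B,w(x_B)}\}$ depends on at most $2j$ records. By (5) with $S=B'$ and Markov's inequality, the excess at $w=w(X_B)$ is above $1/\lambda$ with probability at most $\lambda\Lambda^{-4}$. Now average over independent choices of $w(u)$ from the normalized measures $\mathsf K_B^uQ_t$. The second part has total mass at most $2^n\Lambda_t\lambda\Lambda^{-4}\le\Lambda^{-3}\le\delta_*$.

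This completes the induction. It follows that $\langle(\hat L_t-\Lambda)_+\rangle_t\le5nN\delta_*$. Clamping from below adds at most $1/\Lambda\le\delta_*$. ∎

**Proof of Proposition 2.** For each $x$, apply the kernel $\mathsf K^x$ of the round to the measures $L_t(\cdot,x)Q_t$ and $G(\cdot,x)Q_t$. Let $\tilde L$ and $\tilde G$ be the resulting densities with respect to $Q_{t+1}$, and set $G'=\mathrm{cl}(\tilde G)$. Data processing and Lemma 2 give
$$\langle\phi(\tilde L,\tilde G)\rangle_{t+1}\le\mathsf D_t(G),\qquad\langle|\tilde L-\hat L_{t+1}|\rangle_{t+1}\le\beta .$$
Clamping both arguments does not increase $\phi$. On $[1/\Lambda,\Lambda]^2$, the function $\phi$ is $(2\log\Lambda)$-Lipschitz in its first argument. Therefore, by (4),
$$\mathsf D_{t+1}(G')\le\mathsf D_t(G)+2\beta\log\Lambda\le\mathsf D_t(G)+\varepsilon^2/50 .$$

It remains to check the type. Disintegrating each term of (3), we may take
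$$\tilde G(w',x)=\sum_{|B|\le j}\kappa_B(w',x_B)\int G(w,x)\,\pi_{B,x_B}(dw\mid w'),$$
where the $\pi_{B,u}$ are probability kernels. For fixed $w'$, $B$ and $u$, the function $x\mapsto\int G(w,x)\,\pi_{B,u}(dw\mid w')$ lies in the convex set $\mathcal F(j,n)$ and is at least $1/\Lambda$. In particular, capping $\kappa_B$ at $\Lambda^2$ does not change $G'$.

After capping, each summand divided by $\Lambda^2$ is obtained by querying $x_B$ and then mixing a member of $\mathcal F(j,n)$ with $0$. It therefore lies in $\mathcal F(2j,n)$. So does the whole sum divided by $2^n\Lambda^2$, which we call $v$. Finally, $G'(w',\cdot)=\Gamma(v,1,2^{-n}\Lambda^{-2})\in\mathcal F(2j,n+1)$. ∎

**Proof of Proposition 3.** We omit the subscript $t$. For a record $i$, set $R_k=G_k/\mathrm{Av}_iG_k$ and $R_{-1}=1$. The *exchange at $i$* simultaneously replaces each $G_k$ by $\mathrm{cl}(\tilde G_k)$, where
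$$\tilde G_k=(\mathrm{Av}_iG_k)\,R_{k-1},\qquad k=0,\dots,j. \tag{7}$$
We perform the exchanges at $i=1,\dots,n$ in order.

*Types.* For $k\ge1$, the new shadow is $\Gamma(\mathrm{Av}_iG_k,\,G_{k-1},\,\mathrm{Av}_iG_{k-1})$. For $k=0$, it is $\mathrm{Av}_iG_0$. Each exchange adds at most one gate, so all shadows have type $(2j,2n+1)$ throughout, and (5) applies to them.

We claim that after the exchange at $i$, fixing $w$ and $x_{i+1},\dots,x_n$ in $G_k$ leaves a function in $\mathcal F(k,i)$. For $i=0$ this function is a constant. Assume the claim for $i-1$, and fix $w,x_{i+1},\dots,x_n$.

- The functions $\mathrm{Av}_iG_k$ and $\mathrm{Av}_iG_{k-1}$ are averages of members of $\mathcal F(k,i-1)$.
- The function $G_{k-1}$ is a query to $x_i$ followed by members of $\mathcal F(k-1,i-1)$.

All three lie in $\mathcal F(k,i-1)$, and the claim follows. At $i=n$, it says that the final $k$-th shadow has type $(k,n)$, and hence type $(j,n)$.

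*Cost.* It suffices to show that one exchange increases the total error by at most $\varepsilon^2$. By (7), $\prod_k\tilde G_k=R_j^{-1}\prod_kG_k$. Clamping cannot increase the error, because $L\in[1/\Lambda,\Lambda]$. The increase is therefore at most
$$\langle L\log R_j\rangle+\sum_{k=0}^j\big\langle(\mathrm{Av}_iG_k)(R_{k-1}-R_k)\big\rangle. \tag{8}$$

Let a bar denote conditional expectation given $w$, $\omega$ and all records other than the $i$-th. By (5), $\langle|\bar R_k-1|\rangle\le\Lambda^{-3}$. Each term of the sum in (8) is thus at most $2\Lambda^{-2}$. Applying $\log z\le z-1$ to $z=\bar LR_j/L$ gives
$$\langle L\log R_j\rangle\le\langle L\log(L/\bar L)\rangle+\langle\bar L(\bar R_j-1)\rangle\le\langle L\log(L/\bar L)\rangle+\Lambda^{-2}.$$

Let $L'$ be $L$ evaluated with $X_i$ resampled from $P_\omega$. By Jensen's inequality and symmetry,
$$\langle L\log(L/\bar L)\rangle\le\langle L\log(L/L')\rangle=\tfrac12\langle(L-L')\log(L/L')\rangle .$$
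For $1/\Lambda\le v\le u\le\Lambda$, the derivative of $(u-v)\log(u/v)$ in $u$ is at most $1+2\log\Lambda$. Hence
$$(u-v)\log(u/v)\le\varepsilon(e^\varepsilon-1)v+(1+2\log\Lambda)(u-e^\varepsilon v)_+ .$$
Clamping both arguments does not increase $(u-e^\varepsilon v)_+$. Privacy of the current state therefore gives $\langle(L-e^\varepsilon L')_+\rangle\le\delta_*$, and likewise with $L$ and $L'$ interchanged. Since $\langle L\rangle\le1+1/\Lambda$ and $\varepsilon\le1$, we obtain
$$\langle L\log(L/\bar L)\rangle\le0.9\,\varepsilon^2+3\delta_*\log\Lambda .$$
By (4), the quantity (8) is at most $0.9\varepsilon^2+3\delta_*\log\Lambda+(2j+3)\Lambda^{-2}\le\varepsilon^2$. ∎

**Proof of Theorem 1.** We may take $\delta=\delta_*$. Let $N'=\lceil T/\tau\rceil$ be the number of rounds. Since $T\ge(N'-1)\tau$ and $\tau\ge n/(20b)$, it suffices to show that $N'-1\ge m/(41\varepsilon^2)$. This holds if $N'>N$, so assume $N'\le N$.

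Start with $G_0=\dots=G_j=1$, whose errors at round $0$ vanish. Apply Proposition 2 to every shadow in each round, and Proposition 3 between consecutive rounds. As $n/(j+1)\le10$, we end with some shadow $G$ of type $(2j,n+1)$ satisfying
$$\mathsf D_{N'}(G)\le10.02\,\varepsilon^2(N'-1)+0.02. \tag{9}$$

Let $I(w,\omega)$ indicate that the output in state $w$ equals $\theta(\omega)$. Apply (2) with $g=(mI-1)\log2$. The success probability is $\langle\hat L_{N'}I\rangle_{N'}\ge1/2$, so Lemma 2 gives
$$\langle L_{N'}\,g\rangle_{N'}\ge\big[(\tfrac12-\beta)m-1-\beta\big]\log2 .$$
Also $e^g-1\le(2^mI-1)/2$, and for each $w$ the right side has mean zero over $\omega$. By (5) with $S=[n]$, it follows that $\langle G(e^g-1)\rangle_{N'}\le2^m\Lambda^{-4}$.

Using $\beta\le0.01$, $m\ge8$ and (4), we conclude that $\mathsf D_{N'}(G)\ge m/4$. Comparing with (9) gives $N'-1\ge m/(41\varepsilon^2)$. ∎

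**Proof of Proposition 4.** Fix a dataset $x^0$ and a trajectory of positive probability. Let $F(x)$ be the logarithm of the ratio of its probabilities under $x$ and $x^0$. By group privacy, $|F|\le n$. Moreover, $F$ is a sum of functions of at most $j$ records each. Inclusion–exclusion around $x^0$ gives $F=\sum_SF_S(x_S)$, where $|F_S|\le2^jn$ and $F_S=0$ for $|S|>j$.

The function $1+2^{-2n-1}F$ is the average over all $S\subseteq[n]$ of $1+2^{-n-1}F_S$, so it lies in $\mathcal F(j,0)$. Squaring it $2n+1$ times with the gate gives $G\in\mathcal F(j,2n+1)$ within a factor $2$ of $e^F$.

Let $I$ indicate success, as above. By (5), $\mathbb E[G(X)I]\le2^{-m}\mathbb E\,G(X)+2\Lambda^{-4}$. Average over trajectories drawn under $x^0$, for which $e^{F(x)}$ has mean $1$. The success probability is at most $4\cdot2^{-m}+4\Lambda^{-4}\le2^{3-m}$. ∎

**Proof of Theorem 2.** We first show how to compute a noisy value of any $f:\mathcal U^n\to\{0,1\}$ in two epochs. Identify $\mathcal U$ with a cyclic group. Let $\xi$ be a bit that equals $1$ with probability $1/(1+e^\gamma)$.

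1. Draw a uniform table $R:\mathcal U^n\to\{0,1\}$ and a uniform pointer $V\in\mathcal U^n$. Store $R$, $V$ and $O=\xi\oplus R(V)$, but not $\xi$.
2. In the first epoch, update $V_i\leftarrow V_i+x_i$ for $i=1,\dots,n$.
3. Update $R(a)\leftarrow R(a)\oplus f(V-a)$ for all $a\in\mathcal U^n$.
4. In the second epoch, update $V_i\leftarrow V_i-x_i$ for $i=1,\dots,n$.
5. Keep only $O\oplus R(V)$.

Steps that read no data are merged into adjacent iterations. The pointer returns to its initial value, where the table has changed by $f(x)$. The result is therefore $\xi\oplus f(x)$.

Every update in steps 2–4 is a bijection of $(R,V)$, so this pair stays uniform and independent of $\xi$. Given the pair, each value of $O$ has probability between $1/(1+e^\gamma)$ and $e^\gamma/(1+e^\gamma)$. Thus, at every time, the laws of the memory under any two datasets are within a factor $e^\gamma$.

Now let $K=\lceil72(m+\log(1/\zeta))/\gamma^2\rceil$. By the Gilbert–Varshamov bound, there is a code $c:\{0,1\}^m\to\{0,1\}^K$ of distance at least $K/4$. Consider the ideal experiment in which $\theta\sim\mathsf M(x)$ and $Y_l=c_l(\theta)\oplus\xi_l$, with independent copies $\xi_l$ of $\xi$. Let $p_l(x,y)=\Pr[c_l(\theta)=1\mid Y_{<l}=y]$.

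The process generates $Y$ without drawing $\theta$. At stage $l$, it draws $U$ uniformly from $[0,1]$ and runs the routine on $f(a)=\mathbf 1\{U<p_l(a,Y_{<l})\}$. It stores the result as $Y_l$ and erases everything except $Y_{\le l}$. By induction, $Y$ has the same law as in the ideal experiment.

The final state is the message whose codeword is nearest to $Y$. Since $\tanh(\gamma/2)\ge\gamma/3$, Hoeffding's inequality bounds the decoding error in the ideal experiment by $2^me^{-\gamma^2K/72}\le\zeta$.

The final state and every prefix $Y_{<l}$ are distributed as post-processings of $\mathsf M(x)$, so they are $(\varepsilon_0,\delta)$-DP. During stage $l$, the state has law $\mathsf K^x\nu^x$, where $\nu^x$ is the law of $Y_{<l}$ and $\mathsf K^x\le e^\gamma\mathsf K^{x'}$. Hence, for neighboring datasets,
$$\mathsf E_{\varepsilon_0+\gamma}(\mathsf K^x\nu^x\|\mathsf K^{x'}\nu^{x'})\le\mathsf E_{\varepsilon_0}(\mathsf K^x\nu^x\|\mathsf K^x\nu^{x'})\le\delta. \qquad ∎$$

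**Proof of Corollary 1.** For the lower bounds, apply Theorem 1 with privacy parameters $(3\varepsilon,2\delta)$ to the mechanisms of Proposition 1 with $\varepsilon_0=\varepsilon$. When $\delta=0$, take $m=\lfloor n\varepsilon/8\rfloor$. Otherwise take $m=\lfloor\delta^{-1/14}\rfloor$, which satisfies $2\delta\le(3\varepsilon/nm)^7$.

For the upper bound with $\delta=0$, we shorten the output by importance resampling, as in [27]. Fix $x^0$ and let $r_x=d\mathsf M(x)/d\mathsf M(x^0)\le e^{n\varepsilon}$. Choose $m=O(n\varepsilon)$ with $2^m\ge100e^{n\varepsilon}$, and store $2^m$ independent samples $z_l\sim\mathsf M(x^0)$ in the initial state.

For each such list, choosing an index $l$ with probability proportional to $r_x(z_l)$ is $(2\varepsilon,0)$-DP. The total variation distance between the law of the chosen sample and $\mathsf M(x)$ is at most
$$\mathbb E\Big|2^{-m}\sum_lr_x(z_l)-1\Big|\le\sqrt{e^{n\varepsilon}2^{-m}}\le0.1 .$$
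Apply Theorem 2 to the index, with $\gamma=\varepsilon$ and $\zeta=0.1$. This takes $O(n/\varepsilon)$ epochs.

For the upper bound with $\delta>0$, choose one of $\lceil1/\delta\rceil$ epochs uniformly at random. During that epoch, copy the dataset into memory, and at its end replace the copy by a sample of $\mathsf M(x)$. Do nothing in the other epochs. At any fixed time the memory holds raw data with probability at most $\delta$, so the process is uniformly $(\varepsilon,2\delta)$-DP. ∎
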